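# A Short Proof of the Counter-Collusion Theorem for Verifiable Cloud Computing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client can check an outsourced computation by giving it to two clouds, provided that they do not collude. Dong, Wang, Aldweesh, McCorry and van Moorsel designed smart contracts for this setting. Their main theorem says that, with suitable deposits, rational clouds in the induced game never initiate collusion and both deliver the correct result. The original proof is a backward induction over twelve information sets. We give a direct proof that compares two rows of a payoff table and then adds the two clouds' payoffs. It uses neither beliefs nor backward induction, needs weaker conditions on the parameters, and covers every Nash equilibrium of the same game. We also show that the lemma behind the original proof is false for some of the deposits it allows, and we correct it. The theorem itself holds as stated.

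## KEYWORDS

Verifiable Computing; Smart Contract; Collusion; Nash Equilibrium

## 1 INTRODUCTION

Replication is an inexpensive way to verify cloud computation: hire two clouds and compare their answers. Its weakness is **collusion**, since the clouds can skip the work and return the same wrong answer. Dong et al. [3] studied this problem through three contracts. The **Prisoner's contract** fines a cloud that is caught cheating. The **Colluder's contract** lets a ringleader bribe the other cloud and binds both to an agreed wrong answer. The **Traitor's contract** lets a cloud report the plot to the client in secret, and rewards it if the plot was real. Their main theorem [3, Theorem 7.4] states that, under three inequalities on the deposits and the bribe, rational clouds do not collude, do not report, and compute correctly.

**Problem Statement** The proof in [3] tabulates the payoffs at 54 outcomes. It solves a game with five information sets, then a game with seven, and checks the consistency of beliefs in each. Most of this work determines what the clouds would do at points that are never reached. We want a proof that goes straight to the outcome.

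**The Idea** Let $h$ be a cloud's profit when both work honestly. We look at the *sum* of the two payoffs, in which all bribes and penalties between the clouds cancel.

- The sum can exceed $2h$ only if both clouds deliver the agreed wrong answer and nobody reports. This cannot happen in equilibrium, because adding a secret report would pay.
- At every other outcome the sum is below $2h$, unless both clouds are honest and nobody reports.
- Each cloud can secure $h$ on its own, and a cloud that is invited to collude can secure more.

These facts leave room only for honest play with no invitation.

**Contributions** We turn this idea into a complete proof of the theorem (Theorem 6.2, proved in Appendix A). We keep the game of [3] and its condition on the clouds' deposit with the client. We drop the upper bound on the bribe, weaken the lower bound on the colluders' deposit, and allow any Nash equilibrium in place of a sequential one. The same argument shows that the clouds deliver correct results under any side payment determined by their two deliveries (Corollary 6.3).

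Separately, we revisit the description of the unique sequential equilibrium in [3, Lemma 7.3]. We prove it on the exact range of parameters where it is true, and refute it on the rest (Proposition 6.4). Our proof of the main theorem does not depend on this.

## 2 PRELIMINARIES

### 2.1 Games and Strategies

We consider finite games in extensive form with perfect recall. A **behavior strategy** gives a distribution over the available actions at each of a player's information sets. A profile of such strategies is a **Nash equilibrium** if no player can raise its expected payoff by changing only its own strategy.

### 2.2 Sequential Equilibrium

A **belief system** gives a distribution over the nodes of each information set. It is *consistent* with a profile if the pair is a limit of completely mixed profiles together with their Bayesian beliefs. A **sequential equilibrium** is a profile with consistent beliefs in which each player's continuation is optimal at each of its information sets. In [3], rational play means play of a sequential equilibrium.

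We use one standard result, only to connect the two notions: every finite game with perfect recall has a sequential equilibrium, and the profile of every sequential equilibrium is a Nash equilibrium [6].

## 3 ADVERSARY MODEL AND ASSUMPTIONS

The model is that of [3]. An honest client hires two risk-neutral clouds to compute $f(x)$. Contracts are executed faithfully, and a trusted third party (TTP) settles disputes by recomputing $f(x)$. The clouds are the only players.

Each cloud makes one of three **deliveries**: the correct value $f(x)$, an agreed wrong value $r$, or *other*. The last covers silence and uncoordinated wrong answers, and it never counts as matching the other cloud's delivery. A cloud **cheats** if it does not deliver $f(x)$.

## 4 MONETARY VARIABLES

The following amounts are non-negative.

- $b$: the ringleader's bribe.
- $c$: the cost of computing $f(x)$.
- $ch$: the TTP's fee (a single symbol).
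- $d$: each cloud's deposit in the Prisoner's contract.
- $t$: each cloud's deposit in the Colluder's contract.
- $w$: each cloud's wage.

As in [3], we always assume $w\ge c$ and $ch>2w$. From the latter we use only $ch>0$. We write

$$h=w-c,\qquad z=h+d-ch .$$

All our results assume $d>c+ch$, which gives

$$z>w\ge h\ge 0\qquad\text{and}\qquad d>ch>0. \tag{1}$$

## 5 THE CONTRACTS

We need only the net payments of the three contracts of [3].

### 5.1 The Prisoner's Contract

If both clouds deliver $r$ and nobody reports, the client is deceived and pays each of them $w$. In all other cases a cheating cloud loses $d$. A cloud that delivers $f(x)$ receives $w$, plus a bonus $d-ch$ if the other cloud cheated.

### 5.2 The Colluder's Contract

This contract is offered by the ringleader LDR to the follower FLR. If it is signed, LDR pays FLR the net amount

$$\tau=(t+b)\cdot\mathbf 1[\text{FLR delivers } r]\;-\;t\cdot\mathbf 1[\text{LDR delivers } r]. \tag{2}$$

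Thus $\tau$ is $b$ if both deliver $r$, $t+b$ if only FLR does, $-t$ if only LDR does, and $0$ otherwise.

### 5.3 The Traitor's Contract

A cloud that reports also gives the client a private answer $y'$. We call the report **correct** if $y'=f(x)$, and **wrong** otherwise. Any report brings in the TTP. In addition to the payments above:

- If neither cloud cheated, the reporter loses $ch$.
- If the reporter cheated but its report is correct, it receives $w$ when the other cloud did not cheat, and $w+2d-ch$ when the other cloud did.
- In the remaining cases nothing is paid.

A cloud bears the cost $c$ once if it delivers $f(x)$ or makes a correct report. Otherwise it bears no cost.

## 6 THE GAME AND ANALYSIS

### 6.1 A Sub-game

The basic sub-game is played by a potential traitor TRA and the other cloud OTH. First, TRA chooses among no report, a correct report and a wrong report. Next, OTH chooses its delivery without seeing that decision. Finally, TRA chooses its delivery without seeing OTH's. When no Colluder's contract is in force, this is **Game 3** of [3].

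A **plan** of TRA is a reporting decision together with a delivery. TRA learns nothing between its two moves, so its behavior amounts to drawing one of nine plans, independently of OTH's delivery. Every distribution on plans is available: draw the reporting decision from its marginal, then draw the delivery conditionally on it. Sections 5.1 and 5.3 give Table 1.

| Row | TRA's plan | OTH: $f(x)$ | OTH: $r$ | OTH: *other* |
|---|---|---|---|---|
| 1 | no report, deliver $f(x)$ | $\mathbf{(h,\ h)}$ | $(z,\ -d)$ | $(z,\ -d)$ |
| 2 | no report, deliver $r$ | $(-d,\ z)$ | $\mathbf{(w,\ w)}$ | $(-d,\ -d)$ |
| 3 | correct report, deliver $r$ or *other* | $(h-d,\ z)$ | $(z,\ -d)$ | $(z,\ -d)$ |
| 4 | either report, deliver $f(x)$ | $(h-ch,\ h)$ | $(z,\ -d)$ | $(z,\ -d)$ |
| 5 | the three remaining plans | $(-d,\ z)$ | $(-d,\ -d)$ | $(-d,\ -d)$ |

**Table 1: Payoffs (TRA, OTH), net of computing costs and before any transfer between the clouds.**

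We call the bold cell in row 1 the **honest cell**, and the bold cell in row 2 the **fraud cell**.

### 6.2 The Full Game and Analysis

In the full game, **Game 4** of [3], LDR first decides whether to initiate collusion. If it does, FLR decides whether to join. Both clouds observe these decisions, which lead to one of three copies of the sub-game.

- If LDR does not initiate, or if FLR refuses, the clouds play Game 3. In each of these two **unsigned** copies, either cloud may be the one designated as TRA.
- If FLR joins, they play the **signed** copy. Here FLR is TRA, and LDR pays FLR the amount $\tau$ on top of Table 1.

These payoffs are exactly the totals in [3, Tables 5 and 6].¹

LEMMA 6.1. *If $d>c+ch$, then in every Nash equilibrium of Game 4 the probability of ending in a fraud cell is $0$.*

THEOREM 6.2. *If $d>c+ch$ and $t>d-b$, then in every Nash equilibrium of Game 4, with probability $1$, LDR does not initiate collusion, nobody reports, and both clouds deliver $f(x)$.*

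The outcome in Theorem 6.2 is the node $v_{13}$ of Game 3. Theorem 7.4 of [3] asserts this outcome for sequential equilibria when $d>c+ch$, $b<c$ and $t>z+d-b$. Since $z>0$, that theorem is a special case of Theorem 6.2.

Informally, the lemma holds because row 3 is never worse for TRA than row 2, and is better when OTH delivers $r$. Once fraud is excluded, the clouds jointly earn no more than they can secure separately, which forces the honest cell. The proofs are in Appendix A. They use the particular form of $\tau$ only to rule out the invitation, so they also give the following.

COROLLARY 6.3. *If $d>c+ch$, then in every Nash equilibrium of either of the following games, with probability $1$, nobody reports and both clouds deliver $f(x)$:*

*(a) Game 3 on its own;*

*(b) Game 4 with $\tau$ replaced by any real-valued function of the two deliveries.*

¹ To compare, number the reporting decisions and the deliveries $0,1,2$ in the order listed above. Reporting decision $i$, OTH's delivery $j$ and TRA's delivery $k$ give the leaf $v_{13+9i+3j+k}$ in Table 5 of [3], and $v_{15+9i+3j+k}$ in Table 6. We follow the contract clauses and these tables. The pseudocode in [3, Appendix D.3] differs from them in the case of clause 8(b).

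### 6.3 Off the Equilibrium Path

Lemma 7.3 of [3] also specifies play at unreached information sets. Under the hypotheses of Theorem 7.4, it asserts that the sequential equilibrium is unique and that LDR would deliver $r$ in the signed copy. The correct picture is as follows.

PROPOSITION 6.4. *Let $d>c+ch$ and $t>z+d-b$. In every sequential equilibrium of Game 4, LDR does not initiate and FLR would join. In the unsigned copies TRA does not report, and $f(x)$ is chosen at every information set where a delivery is made. In the signed copy FLR delivers $r$ after each reporting decision. Moreover:*

*(a) If $t>z+d$, the sequential equilibrium is unique. In the signed copy FLR makes a correct report and LDR delivers $r$.*

*(b) If $t<z+d$, LDR delivers $f(x)$ in the signed copy. If also $w>c$, the sequential equilibrium is unique and FLR makes a correct report there.*

*(c) If $t=z+d$, there are infinitely many sequential equilibria.*

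Case (a) is the equilibrium of [3, Lemma 7.3]. By (b) and (c), that lemma is false whenever $z+d-b<t\le z+d$. The faulty step is the inequality $u_1(v_{28})>u_1(v_{25})$ in [3, Appendix C.3]. It reads $-d-b>z-t-b$, and so requires $t>z+d$.

For example, $c=3$, $w=4$, $ch=9$, $d=13$, $b=2$, $t=17$ satisfy all the conditions of [3], with $z=5$. Against a follower who reports and delivers $r$, LDR gets $-14$ from $f(x)$ and $-15$ from $r$. The proof of the proposition is in Appendix B.

## 7 RELATED WORK

**Counter-collusion contracts** The contracts, the games and the theorem are due to Dong et al. [3], and theirs is the only earlier proof of the theorem that we know of. The insight that a secret report is riskless and profitable for a colluder is also theirs [3, Section 7.1]. Lemma 6.1 is a precise form of it. What we add is that this one comparison, together with a bound on the joint payoff, determines the outcome. The contracts were later adapted to private set intersection in [1].

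**Game theory and verifiable computation** Fines and bounties for replicated computation go back at least to [2]. In [5], Kong et al. analyze a different two-agent mechanism by comparing payoffs in an arbitrary mixed equilibrium with those from a truthful deviation. Our lower bounds are of the same kind. More generally, matching the players' guaranteed payoffs against the total available is a standard device, familiar from constant-sum games.

**Whistleblowing** Rewarding the first informant out of the other members' fines was studied for cartels by Spagnolo [8]. In [7], Sheng et al. give a whistleblower scheme for many parties, and argue that the output of the Traitor's contract could compromise the traitor's secrecy. In [4], Kelkar et al. study colluders who can penalize whistleblowers, and show that unconditional security is impossible in their model. Such attacks lie outside Game 4, where the report is hidden and the side payment depends only on the deliveries.

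## 8 CONCLUSION AND FUTURE WORK

In the game of [3], the counter-collusion theorem follows from one profitable deviation and one bound on the sum of the payoffs. The argument never determines play off the equilibrium path, so the error in the original lemma does not affect it. It does rely on a report leaving the side payment unchanged. A natural next question is which guarantees survive when the Colluder's contract can observe whether a dispute took place.

## A ANALYSIS OF THE FULL GAME

### Proof of Lemma 6.1

PROOF. Fix one of the three copies of the sub-game. Let its TRA use the plan (correct report, $r$) whenever it would have used (no report, $r$), and change nothing else. OTH cannot see the change, so both deliveries, and hence any transfer $\tau$, are unaffected. By rows 2 and 3 of Table 1, TRA gains $h$, $z-w$ or $z+d$, according to OTH's delivery. By (1), all three gains are non-negative, and the gain $z-w$ at the fraud cell is positive. In a Nash equilibrium the fraud cell of this copy therefore has probability $0$. □

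### Proof of Theorem 6.2

PROOF. Fix a Nash equilibrium, and let $S$ be the sum of the two clouds' expected payoffs.

*Upper bound.* The transfer $\tau$ cancels in $S$, and fraud has probability $0$ by Lemma 6.1. The entries of the honest cell sum to $2h$. In each remaining cell of Table 1 they sum to $2h-ch$, $h-ch$ or $-2d$, all of which are less than $2h$. Hence

$$S\le 2h,\quad\text{strictly unless play ends in an honest cell with probability } 1. \tag{3}$$

*Lower bound.* In an unsigned copy, a cloud that delivers $f(x)$ and does not report gets at least $h$ in either role (first row and first column of Table 1). So LDR can secure $h$ by playing this way and not initiating. FLR can play this way when LDR does not initiate, and otherwise join, make a correct report and deliver $r$. In the latter case, by row 3 and (2), it gets

$$h-d+t+b,\qquad z+b\qquad\text{or}\qquad z+t+b, \tag{4}$$

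each of which exceeds $h$, because $t>d-b$ and $z>h$. In equilibrium neither cloud gains by switching to the strategy just described. Hence

$$S\ge 2h,\quad\text{strictly if LDR initiates with positive probability.} \tag{5}$$

Neither (3) nor (5) can be strict, which proves the theorem. □

### Proof of Corollary 6.3

PROOF. The proofs of Lemma 6.1 and of (3) apply unchanged to both games. Each cloud secures $h$ by signing no Colluder's contract, making no report and delivering $f(x)$. So $S\ge 2h$, and (3) cannot be strict. □

## B ANALYSIS OFF THE EQUILIBRIUM PATH

### Proof of Proposition 6.4

PROOF. *Beliefs.* Consider any copy of the sub-game under a completely mixed profile. By Bayes' rule, OTH's belief is the distribution of TRA's reporting decision. At each of its three delivery information sets, TRA's belief is the distribution of OTH's delivery. All other information sets are singletons. Taking limits, every profile has exactly one consistent belief system, given by the same rules. Thus a sequential equilibrium induces a Nash equilibrium in each copy, and each of TRA's three delivery choices is a best reply to OTH's distribution. Fix a sequential equilibrium.

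*Unsigned copies.* By Corollary 6.3(a), TRA does not report and OTH delivers $f(x)$. Against $f(x)$, and after any reporting decision, TRA gets at least $h-ch$ by delivering $f(x)$ and at most $h-d$ by cheating. Since $d>ch$, it delivers $f(x)$ at all three information sets.

*Opening moves.* FLR gets $h$ by refusing and, by (4), can get more by joining, so it joins. LDR does not initiate, by Theorem 6.2.

*Signed copy.* TRA's entries in Table 1 lie in $[-d,z]$, while delivering $r$ raises $\tau$ by $t+b>z+d$. So FLR delivers $r$ after every reporting decision. LDR's payoff is then:

| | LDR: $f(x)$ | LDR: $r$ | LDR: *other* |
|---|---|---|---|
| no report | $z-t-b$ | $w-b$ | $-d-t-b$ |
| either report | $z-t-b$ | $-d-b$ | $-d-t-b$ |

LDR never delivers *other*, since $f(x)$ is strictly better. FLR's reporting decision selects row 2, 3 or 5 of Table 1 and does not affect $\tau$. Row 3 beats the other two by $h$ against $f(x)$, and by a positive amount against $r$. So a correct report is always optimal, and it is the only optimal decision if $h>0$ or if LDR delivers $r$ with positive probability.

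If $t>z+d$, then $r$ is strictly best for LDR, and so FLR makes a correct report. This determines the whole profile, as claimed in (a).

If $t<z+d$, suppose that LDR delivers $r$ with positive probability. Then FLR reports with probability $1$, which makes $f(x)$ strictly better than $r$ for LDR, a contradiction. So LDR delivers $f(x)$. If also $h>0$, FLR makes a correct report and the profile is again determined, as claimed in (b).

*Existence.* Take any profile with the common features listed in the proposition, in which FLR makes a correct report in the signed copy and LDR plays a best reply to the second row above. The comparisons above show that every choice in the signed copy is optimal. So is every choice in the unsigned copies, by the first row and first column of Table 1. Joining is optimal by (4). Initiating would give LDR $\max(z-t-b,\,-d-b)<0\le h$, so not initiating is optimal. With its consistent beliefs, the profile is therefore a sequential equilibrium. When $t=z+d$, every mixture of $f(x)$ and $r$ is such a best reply for LDR, which proves (c). □
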